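# Least rules: A short proof of the identification theorem for LARS

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm LARS of Eyraud, de la Higuera and Janodet infers a delimited string-rewriting system from positive and negative examples. Their main theorem says that it identifies every language defined by a closed system. We give a short, self-contained proof. For each word of the language other than the least one, take the least rule that rewrites it and always preserves membership. A single induction shows that LARS accepts exactly these rules. The characteristic sample needs at most one rewriting step per rule, and no comparison between subsystems of the target is involved. The argument also determines the output, applies to some languages that are not closed, and repairs an omission in the original sample.

**Keywords** Grammatical inference · String rewriting · Characteristic samples

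## 1. Introduction

A standard way to justify a grammatical inference algorithm is to give, for each target language, a finite set of examples that forces a correct answer whatever further examples are supplied (Gold, 1978; de la Higuera, 1997). For regular languages, the model of such an argument is the analysis of RPNI (Oncina & García, 1992). One fixes the minimal automaton in advance and shows that each greedy decision agrees with it. Bohn and Löding (2024) give a generic version of this method for right congruences.

Eyraud, de la Higuera and Janodet (2004, 2007) carried greedy learning beyond the regular languages by using rewriting systems as hypotheses. Their algorithm LARS tries rules in a fixed order and keeps those that the data do not contradict. Theorem 5 of their journal paper, which we call EHJ below, states that it identifies every language that has a *closed* system. We know of no later simplification of that proof. Its difficulty is that LARS may skip rules of the target system, so one has to show that enough of them survive. EHJ handle this with a condition on the sample that ranges over all subsystems of the target.

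We avoid this difficulty by naming the output in advance, as one does for RPNI. Take, for instance, the strings with as many \(a\)'s as \(b\)'s, where \(a<b\), and ask for the least membership-preserving rule that rewrites a given nonempty one. The answer is \(ab\vdash\lambda\) if the string contains \(ab\), and \(ba\vdash\lambda\) otherwise. These two rules define the language, as in

\[
b\underline{ab}a\;\vdash\;\underline{ba}\;\vdash\;\lambda .
\]

The same question can be asked of any language. A word whose least rule is \(\rho\) is then the right example for teaching \(\rho\), since nothing learned earlier can alter it.

Several ingredients come from earlier work. That a congruence and an order determine a canonical rewriting system is classical (Métivier, 1983; Kapur & Narendran, 1985). Clark and Eyraud (2007) learn reduction systems through the syntactic congruence, and Clark (2013) studies convergence to a canonical grammar. From EHJ we take the use of a pair of examples to refute a wrong rule, and of an irreducible example to protect a useful one. Our contribution is the selection of one least rule per word and the proof that results from it.

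Sections 2 and 3 fix the notation, and Section 4 proves the one fact about rewriting that we need. Section 5 describes LARS. Section 6 proves the theorem and compares the argument with the original one.

## 2. Languages and samples

Let \(\Sigma\) be a finite ordered alphabet, \(\lambda\) the empty string, and \(\$\), \(\pounds\) two markers outside \(\Sigma\). A *string* is an element of \((\lambda+\$)\Sigma^*(\lambda+\pounds)\). A *word* is a string that carries both markers. The length \(|u|\) counts letters and ignores markers.

Strings are ordered by comparing their unmarked parts, first by length and then lexicographically. Ties are broken by \(u\prec\$u\prec u\pounds\prec\$u\pounds\). Every string has finitely many predecessors.

Given \(L\subseteq\Sigma^*\), the words of \(\$L\pounds\) are *positive* and the other words are *negative*. A *sample* for \(L\) is a pair \(S=\langle S_+,S_-\rangle\) of finite sets of positive and negative words, respectively. Inclusion of samples is componentwise.

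## 3. Delimited rewriting systems and their languages

The definitions of this section are those of EHJ.

**Definition 1 (Hybrid rule).** A *hybrid rule* \(l\vdash r\) is a pair of strings with the same markers such that \(r\prec l\) and, unless \(l\) begins with \(\$\), also \(|r|<|l|\). A *hybrid delimited string-rewriting system* (DSRS) is a finite set of hybrid rules.

From now on all rules and systems are hybrid. Rules are ordered by their left-hand sides and then by their right-hand sides. Only finitely many rules have a left-hand side of a given length, so this order, also written \(\prec\), is a well-order.

The rule \(l\vdash r\) *rewrites* any word \(ulv\) into the word \(urv\). We call \(ulv\vdash urv\) a *step* of the rule. A word *reduces* to another under a set of rules if a finite sequence of steps, possibly empty, leads from the first to the second. A word is *irreducible* if no rule of the set rewrites it. A *normal form* of a word is an irreducible word to which it reduces.

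**Definition 2 (Induced language).** If \(\$e\pounds\) is irreducible under \(\mathcal R\), then \(\mathcal L(\mathcal R,e)\) is the set of all \(u\in\Sigma^*\) such that \(\$u\pounds\) reduces to \(\$e\pounds\).

**Definition 3 (ANo system).** A system is *almost nonoverlapping* (ANo) if two steps from the same word give the same result whenever the two occurrences being replaced share a position.

Listing the relative positions of the two occurrences and cancelling their common context gives the cases of Definition 7 of EHJ. Every subset of an ANo system is ANo.

## 4. On normal forms

The following lemma is an instance of Newman's lemma (Newman, 1942). We include the usual inductive proof (Huet, 1980).

**Lemma 1.** *Every step leads to a smaller word. Under an ANo system, every word has exactly one normal form. In particular, the two ends of a step of such a system have the same normal form.*

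**Proof:** A step replaces a block of letters by a shorter block, or by a lexicographically smaller block of equal length. Hence the word decreases, and normal forms exist.

We prove uniqueness by induction on the word \(w\). It is clear if \(w\) is irreducible. Otherwise, let two reductions of \(w\) to normal form begin with \(w\vdash x\) and \(w\vdash y\). If the replaced occurrences share a position, then \(x=y\). If not, the two replacements commute. In both cases \(x\) and \(y\) reduce to a common word. Their normal forms, which are unique by induction, are therefore equal. □

## 5. The algorithm

LARS takes a sample \(S\) with \(S_+\neq\emptyset\) and proceeds as follows.

1. Set \(\mathcal R=\emptyset\), \(I_+=S_+\) and \(I_-=S_-\).
2. Examine, in increasing order, the rules \(\rho\) each of whose sides occurs in some word of \(S_+\). *Accept* \(\rho\) if all of the following hold:
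   - (a) \(\rho\) rewrites some word of \(I_+\);
   - (b) \(\mathcal R\cup\{\rho\}\) is ANo;
   - (c) under \(\mathcal R\cup\{\rho\}\), no word of \(I_+\) has the same normal form as a word of \(I_-\).

   On accepting \(\rho\), add it to \(\mathcal R\) and replace the words of \(I_+\) and \(I_-\) by their normal forms.
3. Let \(\$e\pounds\) be the least word of \(I_+\). Add to \(\mathcal R\) the rule \(w\vdash\$e\pounds\) for every other \(w\in I_+\), and return \(\langle\mathcal R,e\rangle\).

The pseudo-code of EHJ performs test (a) only once for each left-hand side. It accepts the same rules, because \(I_+\) changes only when a rule is accepted, and from then on (b) rejects all other rules with that left-hand side.

By Lemma 1, throughout stage 2 the sets \(I_+\) and \(I_-\) consist of the normal forms under \(\mathcal R\) of the words of \(S_+\) and \(S_-\). For the same reason, test (c) may be read with \(S_+,S_-\) in place of \(I_+,I_-\).

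For completeness we reprove the efficiency statement of EHJ (their Theorem 4), following their argument. It is not used in the identification proof.

**Proposition 1.** *LARS runs in polynomial time and returns an ANo system whose language agrees with the sample.*

**Proof:** A sample with \(n\) symbols gives \(O(n^4)\) candidate rules, so it suffices to bound the lengths of reductions. No step lengthens a word. A step that preserves length replaces a prefix by a lexicographically smaller one. The old prefix cannot return while the length stays fixed, since the word keeps decreasing. Hence each rule is used at most once at each length, and reductions have polynomial length.

After stage 2, \(\mathcal R\) is ANo and \(I_+\cap I_-=\emptyset\). The left-hand sides added in stage 3 are distinct irreducible words, so they create no overlap. The new rules send \(I_+\) to \(\$e\pounds\) and leave the words of \(I_-\) irreducible. □

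## 6. Learning closed DSRS's

### 6.1. The identification theorem

**Definition 4 (Closed system; EHJ).** Given a language \(L\), a rule is *applicable* if it rewrites some positive word. It is *consistent* if none of its steps has one positive and one negative end. An ANo system \(\mathcal T\) with \(L=\mathcal L(\mathcal T,e)\) is *closed* if it contains every applicable and consistent rule \(\rho\) such that \(\rho\preceq\tau\) for some \(\tau\in\mathcal T\).

**Theorem 1 (EHJ, Theorem 5).** *Let \(L=\mathcal L(\mathcal T,e)\) with \(\mathcal T\) closed. There is a finite sample \(CS\) for \(L\) such that, on every sample for \(L\) containing \(CS\), LARS returns the same string \(e\) and a hybrid ANo system \(\mathcal R\) with \(\mathcal L(\mathcal R,e)=L\).*

We begin by describing the system that will be returned. It depends on the language alone.

**Definition 5 (Least rules).** Let \(L\) be a nonempty language and \(w_0\) its least positive word. For each positive word \(w\neq w_0\), let \(\mu(w)\) be the least consistent rule that rewrites \(w\). It exists because \(w\vdash w_0\) is such a rule. Let \(\mathcal K\) be the set of all the rules \(\mu(w)\).

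Since steps lead to smaller words, no consistent rule rewrites \(w_0\). Every other positive word is rewritten by \(\mathcal K\) into a smaller positive word, while negative words stay negative. Hence

\[
\text{a word has normal form } w_0 \text{ under } \mathcal K \text{ if and only if it is positive.}\tag{1}
\]

Closedness is used only in the next lemma.

**Lemma 2.** *If \(L=\mathcal L(\mathcal T,e)\) with \(\mathcal T\) closed, then \(w_0=\$e\pounds\) and \(\mathcal K\subseteq\mathcal T\). In particular, \(\mathcal K\) is finite and ANo.*

**Proof:** The positive words are those whose normal form under \(\mathcal T\) is \(\$e\pounds\). By Lemma 1, the least of them is \(\$e\pounds\), and the rules of \(\mathcal T\) are consistent. Any other positive word \(w\) is rewritten by some \(\tau\in\mathcal T\). Thus \(\mu(w)\preceq\tau\), and closedness gives \(\mu(w)\in\mathcal T\). □

**Definition 6 (Characteristic sample).** Suppose that \(\mathcal K\) is finite. Call a rule *short* if its left-hand side is no longer than \(w_0\), or no longer than some left-hand side of \(\mathcal K\). The sample \(CS\) consists of the following words, with their correct labels:

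1. the word \(w_0\);
2. for each \(\rho\in\mathcal K\), the ends of one step \(x\vdash y\) of \(\rho\) with \(\mu(x)=\rho\);
3. for each short inconsistent rule, the ends of one of its steps that has a positive and a negative end.

There are finitely many short rules, so \(CS\) is finite.

**Proof of Theorem 1:** Run LARS on a sample \(S\) for \(L\) that contains \(CS\). We show by induction on the rule \(\rho\) that

\[
\rho\text{ is accepted}\iff\rho\in\mathcal K .
\]

By the induction hypothesis, if \(\rho\) is examined, the current system at that moment is \(\mathcal R=\{\sigma\in\mathcal K:\sigma\prec\rho\}\).

Suppose that \(\rho\in\mathcal K\), and let \(x\vdash y\) be its step from item 2. Both words lie in \(S_+\), so \(\rho\) is examined. Since \(\mu(x)=\rho\), no rule of \(\mathcal R\) rewrites \(x\). Hence \(x\in I_+\), and (a) holds. Tests (b) and (c) hold because \(\mathcal R\cup\{\rho\}\) is contained in \(\mathcal K\), which is ANo and has only consistent rules. So \(\rho\) is accepted.

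Conversely, suppose that \(\rho\) is accepted. By (a), it rewrites some \(w\in I_+\), and this word is positive and irreducible under \(\mathcal R\). If \(w\neq w_0\), then \(\mu(w)\in\mathcal K\setminus\mathcal R\). Therefore

\[
w=w_0\quad\text{or}\quad\rho\preceq\mu(w).\tag{2}
\]

In both cases \(\rho\) is short. If it were inconsistent, its two words from item 3 would have the same normal form under \(\mathcal R\cup\{\rho\}\), by (b) and Lemma 1, and (c) would fail. So \(\rho\) is a consistent rule that rewrites \(w\). It follows that \(w\neq w_0\) and \(\mu(w)\preceq\rho\). Together with (2), this gives \(\rho=\mu(w)\in\mathcal K\), and the induction is complete.

Stage 2 thus ends with \(\mathcal R=\mathcal K\), and then \(I_+=\{w_0\}\) by (1). Stage 3 adds no rule. As \(w_0=\$e\pounds\), LARS returns \(\langle\mathcal K,e\rangle\), whose language is \(L\) by (1). □

### 6.2. Comparison with the original proof

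The sample of EHJ (their Definition 10) has four clauses. The fourth considers every subsystem of \(\mathcal T\) that fails to define \(L\), and every rule of \(\mathcal T\) whose addition repairs the failure. Their proof follows an auxiliary system, made of the rules accepted so far and the target rules still to come. It divides consistent rules into necessary and unnecessary ones according to the language of that system.

All of this is replaced here by the choice of one word \(x\) with \(\mu(x)=\rho\). No language of an intermediate system is considered, and the correctness of the output is immediate from Definition 5. Of the rewriting theory, only Lemma 1 is needed.

Our sample also covers a case that the printed one misses. EHJ refute only rules up to the greatest rule of \(\mathcal T\), but LARS continues past that rule and may go on to rewrite \(\$e\pounds\).

*Example.* Let \(\Sigma=\{a,b\}\) with \(a<b\), and take \(\mathcal T=\{a\vdash\lambda\}\) and \(e=b\). Then \(L=a^*ba^*\), and \(\mathcal T\) is closed because its rule is the least of all rules. The sample \(S_+=\{\$b\pounds,\$ab\pounds\}\), \(S_-=\emptyset\) meets all four clauses of EHJ. On it, LARS accepts \(a\vdash\lambda\) and then \(b\vdash\lambda\), and so returns a system for \(\Sigma^*\).

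This is why the definition of a short rule mentions \(w_0\). The statement of the theorem is unaffected.

### 6.3. LARS beyond closed languages

After Lemma 2, the proof used only that \(\mathcal K\) is finite and ANo. It therefore establishes a stronger statement.

**Theorem 2.** *Let \(L\) be a nonempty language with least positive word \(\$e\pounds\). If \(\mathcal K\) is finite and ANo, then on every sample for \(L\) containing \(CS\), LARS returns exactly \(\langle\mathcal K,e\rangle\), and \(\mathcal L(\mathcal K,e)=L\).*

*Example.* EHJ (Section 6.2) observe that \(L_0=b^*(ab)^+a^*\), over the alphabet \(a<b\), has no closed system, although LARS finds for it the rules

\[
a\pounds\vdash\pounds,\qquad \$b\vdash\$,\qquad abab\vdash ab .
\]

These rules are consistent and form an ANo system. We check that they are exactly the least rules, so that Theorem 2 applies.

No consistent rule rewrites \(w_0=\$ab\pounds\). Hence \(\mu(w)\) is the first rule when the last letter of \(w\) is \(a\), and the second rule when its first and last letters are \(b\).

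The remaining words are \(\$(ab)^j\pounds\) with \(j\geq2\). For them, the left-hand side of \(\mu(w)\) is at most \(abab\) and does not occur in \(w_0\). There are three possibilities.

- It is \(ba\), \(aba\) or \(\$aba\). Then the rule must turn \(\$aba\pounds\) into the only smaller positive word, \(\$ab\pounds\). It therefore turns \(\$abab\pounds\) into the negative word \(\$abb\pounds\), which is impossible.
- It is \(bab\) or \(bab\pounds\). Then the rule must turn \(\$bab\pounds\) into the only shorter positive word, \(\$ab\pounds\). It therefore turns \(\$abab\pounds\) into the negative word \(\$aab\pounds\), which is impossible.
- It is \(abab\). Then the right-hand side lies in \(L_0\), and the least choice is \(ab\).

## 7. Conclusion and open questions

The identification theorem for LARS follows from two facts: a closed system contains the least rules of its language, and on a suitable sample LARS accepts those rules and no others. The output is thus the same on all samples containing \(CS\), and does not depend on which closed system was used to present the target.

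As in EHJ, the sample is shown to be finite, with no polynomial bound on its size. It would be useful to know for which languages it can be made small, and whether it can be computed from a closed system. Theorem 2 is only a sufficient condition for learnability by LARS, and we leave open the description of the full class that the algorithm learns.
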